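\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\eps}{\varepsilon}

\title{Planted Clique Hardness of Multiple Gaussian Graph Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive a statistical-computational gap for multiple Gaussian graph alignment from a planted clique assumption. With $p\lesssim n/\log n$ graphs on $n$ nodes, exhaustive search finds the hidden permutations once the correlation $\rho$ is a large multiple of $\sqrt{\log(n)/(np)}$. Assuming the $k$-part bipartite planted clique conjecture of Brennan and Bresler, we prove that, as $p\to\infty$, no polynomial-time algorithm aligns a positive fraction of the nodes when $\rho\le n^{-\eps}\min\{n^{-1/2},n^{-1/4}p^{-3/4}\}$. This is a gap of polynomial width for $p=n^{\gamma}$ and every $\gamma\in(0,1)$. The earlier lower bound for this model applies only to low-degree polynomials. Our bound still holds when half of the nodes are aligned in advance. It is then tight up to $n^{\eps}$ for $p\le n^{1/3}$, where aligning the graphs pairwise is essentially optimal. We also obtain a gap for noisy copies of a dense Erd\H{o}s--R\'enyi graph. The proof hides a second alignment in a genuine instance. This alignment is exactly symmetric with the true one, yet no efficient test detects it, even one that knows the truth.
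\end{abstract}

\section{INTRODUCTION}

\paragraph{Graph alignment.}
One observes several noisy copies of a network, each with its own unknown labeling, and has to find the correspondence between their nodes. More copies make the task statistically easier. This paper asks how much of that gain is available to efficient algorithms.

\paragraph{Set-up.}
A \emph{Gaussian graph} is a symmetric $n\times n$ matrix with zero diagonal and independent $\cN(0,1)$ entries above it. Let $H,Z_1,\dots,Z_p$ be independent Gaussian graphs. The data are
\begin{equation}\label{eq:model}
G_j(u,v)=\sqrt{\rho}\,H\big(\pi^\star_j(u),\pi^\star_j(v)\big)+\sqrt{1-\rho}\,Z_j(u,v),\qquad j\in[p].
\end{equation}
The $\pi^\star_j$ are independent uniform permutations of $[m]$, for some $m\le n$, extended by the identity to $[n]$. The usual model is $m=n$. When $m<n$, the nodes $m+1,\dots,n$ are \emph{seeds}, whose alignment is known. The loss of an estimator $\widehat\pi\in(\cS_m)^p$ is
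\[
\err(\widehat\pi,\pi^\star)=\min_{\psi\in\cS_m}\frac1{mp}\sum_{j=1}^p\sum_{u=1}^m\1\{\psi(\widehat\pi_j(u))\neq\pi^\star_j(u)\}.
\]
As in \cite{EG}, recovery is called
\begin{itemize}
\item \emph{perfect} if $\P(\err=0)\to1$,
\item \emph{partial} if $\E[\err]\to0$,
\item \emph{non-trivial} if $\E[\err]\not\to1$.
\end{itemize}

\paragraph{Related work.}
For two graphs without seeds, the information-theoretic (IT) threshold is $\rho^2=4\log(n)/n$ \cite{Gan,WXY}, and a polynomial-time algorithm is known for constant $\rho$ \cite{DL}. For fixed $p$, the threshold is $\rho^2=8\log(n)/(np)$ \cite{VM}; see also \cite{AH} for converse bounds. Even and Ganassali \cite{EG} let $p$ grow. Their Theorem~2.1 gives constants $c_1,C$ such that the maximum likelihood estimator (MLE) achieves perfect recovery when
\begin{equation}\label{eq:IT}
\rho\ge c_1\sqrt{\frac{\log n}{np}}\qquad\text{and}\qquad p\rho\le C .
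\end{equation}
They show that this order is optimal, and that the threshold for partial recovery stops improving at $p\asymp n/\log n$. They also prove that polynomials of polylogarithmic degree fail when $\rho$ is below an inverse polylogarithm.

This evidence for a gap concerns one class of algorithms. So do the low-degree bounds for two Erd\H{o}s--R\'enyi graphs \cite{DDL} and for multiple feature matching \cite{EGV}. To draw conclusions about all algorithms, one assumes a low-degree conjecture for the alignment model itself, as in \cite{Li}. Some general forms of that conjecture are false \cite{BHJK}. This leads to a first question.
\begin{itemize}
\item[] \emph{(Q1). Does the gap hold against all polynomial-time algorithms, under an established assumption that does not refer to graph alignment?}
\end{itemize}
Even and Ganassali also argue that efficient algorithms gain little from having many graphs. With linearly many seeds, two graphs can be aligned efficiently down to the order of their IT threshold. The seeded problem therefore isolates the difficulty that comes from the number of graphs.
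\begin{itemize}
\item[] \emph{(Q2). Given seeds, can an efficient algorithm do substantially better than aligning the graphs two at a time?}
\end{itemize}

\paragraph{Average-case reductions.}
Reductions from planted clique and its variants explain the gaps in sparse PCA, submatrix detection and many other problems \cite{BR,MW,BBH,BB}. The usual method maps the planted instance to the model of interest and the null instance to pure noise. It meets an obstacle here. An alignment splits all $np$ observed nodes into $n$ groups, so no unstructured nodes remain among which a clique could hide. Kothari, Vempala, Wein and Xu \cite{KVWX} met the same obstacle for planted colorings. Their reduction needs a reserve of uncolored vertices, and they treat full colorings with low-degree polynomials.

\paragraph{Our contribution.}
We assume the $k$-part bipartite planted clique conjecture of \cite{BB}. For (Q1), we prove that when $p\to\infty$ and $p\le n$, non-trivial recovery in model \eqref{eq:model} is impossible in polynomial time if
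\begin{equation}\label{eq:informal}
\rho\le n^{-\eps}\Big(n^{-1/2}\wedge n^{-1/4}p^{-3/4}\Big).
\end{equation}
For $p\le n^{1/8}$, the condition $\rho=o(n^{-1/2})$ is enough. By \eqref{eq:IT}, there is a gap throughout $\log n\ll p\le n^{1-\eps}$. This is nearly the whole range in which additional graphs help statistically.

For (Q2), the same bounds hold with $n/2$ seeds, whereas pairwise alignment then succeeds for $\rho\gtrsim\sqrt{\log(n)/n}$. This determines the exponent of the computational threshold for all growing $p\le n^{1/3}$.

\paragraph{Main message.}
Passing from $2$ to $n^{1/3}$ graphs lowers the IT threshold from about $n^{-1/2}$ to about $n^{-2/3}$. Under the conjecture, efficient algorithms cannot go polynomially below $n^{-1/2}$, with or without seeds. Figure~\ref{fig} shows the resulting phase diagram.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=9cm,y=6cm,font=\small]
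\fill[red!25] (0,-0.1) rectangle (1,0);
\fill[orange!35] (0,0)--(0.3333,0.3333)--(1,0)--cycle;
\fill[green!25] (0,0)--(0.55,0.55)--(0,0.55)--cycle;
\fill[gray!20] (0.3333,0.3333)--(0.55,0.55)--(1,0.55)--(1,0)--cycle;
\draw[->] (0,-0.1)--(1.05,-0.1) node[right] {$\log_n p$};
\draw[->] (0,-0.1)--(0,0.6) node[above] {$\log_n(np\rho^2)$};
\node[left] at (0,0) {$0$}; \node[left] at (0,0.3333) {$1/3$};
\node[below] at (0.3333,-0.1) {$1/3$}; \node[below] at (1,-0.1) {$1$};
\node at (0.5,-0.05) {Impossible}; \node at (0.42,0.12) {Hard};
\node at (0.18,0.46) {Easy with seeds}; \node at (0.76,0.38) {Not covered};
\end{tikzpicture}
\caption{Theorem~\ref{thm:main} proves hardness in the orange triangle, without seeds and with $n/2$ seeds.}\label{fig}
\end{figure}

\paragraph{Outline of the paper.}
Section~\ref{sec:main} states the assumption and the lower bound. Section~\ref{sec:cons} treats tightness and unweighted graphs, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

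\paragraph{Notations.}
Limits are taken as $n\to\infty$, and $\lesssim$ hides constants independent of $n$. We write $\cS_m$ for the permutations of $[m]$, $e_u$ for the canonical basis vectors, and $\|\cdot\|$ for the Euclidean or operator norm. The largest absolute entry of a matrix $X$ is $\|X\|_\infty$. For $\varphi\in\cS_m$, we set $X^\varphi(u,v)=X(\varphi(u),\varphi(v))$. Algorithms are randomized and know the parameters. As is usual for Gaussian models, they can compute with real numbers and draw Gaussian variables. Two sequences of laws are \emph{indistinguishable} if every polynomial-time test accepts them with probabilities that differ by $o(1)$.

\section{PLANTED CLIQUE LOWER BOUND}\label{sec:main}

\subsection{The hardness assumption}

Consider bipartite graphs with left vertices $[k]\times[b]$ and right vertices $[T]$. Under the \emph{null} law, the edges are present independently with probability $1/2$. Under the \emph{planted} law, we also choose one uniform left vertex in each part $\{i\}\times[b]$ and a uniform set of $t$ right vertices, and we add all edges between the chosen vertices.

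\begin{conj}[$k$-part bipartite planted clique]\label{conj}
Fix $\eps>0$. If $n^\eps\le b\le T\le n^{1/\eps}$, $k\le b^{1-\eps}$ and $t=o(\sqrt T)$, then the null and planted laws are indistinguishable.
\end{conj}

This is the assumption $k$-BPC of \cite[Conjecture~2.3]{BB}, written in the vanishing-advantage form and with extra polynomial slack on the left side. It says that a biclique is hidden when each of its sides is below the square root of the ambient size.

\subsection{Main result}

\begin{thm}\label{thm:main}
Assume Conjecture~\ref{conj} and fix $\eps>0$. Let $p\to\infty$, $p\le n$ and $n^\eps\le m\le n$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $np\rho^2\le n^{-\eps}\big(p\wedge\sqrt{n/p}\wedge\sqrt m\big)$;
\item[(b)] $n\rho^2\to0$, $p\le n^{1/8}$ and $m\ge n^{4/5}$.
\end{itemize}
Then every polynomial-time estimator $\widehat\pi$ satisfies $\E[\err(\widehat\pi,\pi^\star)]\to1$.
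\end{thm}

The proof is in Appendix~\ref{app:main}. For $m\ge n^{2/3}$, condition (a) is \eqref{eq:informal} after renaming $\eps$. Case (a) uses the conjecture only with $t\le T^{1/2-\Omega(1)}$. Both cases imply $p\rho\to0$, so \eqref{eq:IT} gives the following.

\begin{cor}
Assume Conjecture~\ref{conj} and let $m=n$. In each of the following regimes, the MLE achieves perfect recovery and no polynomial-time estimator achieves non-trivial recovery:
\begin{itemize}
\item $p=\lceil n^\gamma\rceil$ and $np\rho^2=n^{\delta}$, for constants $0<\gamma<1$ and $0<\delta<\gamma\wedge\frac{1-\gamma}2$;
\item $p\le n^{1/8}$ and $c_1^2\log n\le np\rho^2=o(p)$.
\end{itemize}
\end{cor}

\paragraph{High-level proof strategy of Theorem~\ref{thm:main}.}
Our reduction maps the \emph{null} clique instance to a genuine alignment instance whose solution it knows. It maps the planted instance to a model with a second solution.
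\begin{enumerate}
\item We generate each graph as a linear function of the earlier graphs plus noise. A \emph{switch} adds terms to this recursion. They create a second alignment, which rotates a hidden set of nodes by a different amount in each graph. A relabeling exchanges the two alignments and preserves the law exactly.
\item We simulate the switch from a clique instance. The clique encodes both the hidden nodes and the rotations. Hiding the rotations is what lets us reach $p=n^{1-\eps}$.
\item The switch is undetectable, so an efficient algorithm keeps its probability of returning the first solution. By symmetry, it returns the second one equally often. With $L$ switches through one node we get $L$ incompatible answers, so the success probability is at most $1/L+o(1)$.
\end{enumerate}
The last step is in the spirit of the two-witness argument of Feige and Shamir \cite{FS}. The simulation uses Gaussian cloning \cite{BBH}. It also borrows the device behind the dense Bernoulli rotations of \cite{BB}: apply a design matrix, then complete the noise to an isotropic one.

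\section{TIGHTNESS AND UNWEIGHTED GRAPHS}\label{sec:cons}

\subsection{A matching upper bound with seeds}

The next fact is standard (compare \cite{CD}). Appendix~\ref{app:seeds} gives the short proof.

\begin{prop}\label{prop:seeds}
There is a constant $C'$ such that, if $m\le n/2$, $p\le n$ and $\rho\ge C'\sqrt{\log(n)/n}$, then aligning each $G_j$ with $G_1$ achieves perfect recovery in polynomial time.
\end{prop}

For $m=\lfloor n/2\rfloor$, Theorem~\ref{thm:main} thus locates the computational threshold within a factor $n^\eps$ when $p\le n^{1/3}$, and within a factor of order $\sqrt{\log n}$ when $p\le n^{1/8}$.

\subsection{Noisy copies of an Erd\H{o}s--R\'enyi graph}

In the \emph{binary model}, $H$ is the $\pm1$ adjacency matrix of a $G(n,1/2)$ graph and $m=n$. The graph $G_j$ is obtained from $H^{\pi_j^\star}$ by flipping each pair independently with probability $(1-\sqrt\rho)/2$. Any two of the $G_j$ are Erd\H{o}s--R\'enyi graphs with edge correlation $\rho$.

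\begin{thm}\label{thm:ER}
In the binary model, let $p\to\infty$, $p\le\sqrt n$, and fix $\eps\in(0,1/2)$.
\begin{itemize}
\item[(i)] If $p\rho\le1$ and $np\rho^2/\log n\to\infty$, then partial recovery is possible.
\item[(ii)] Under Conjecture~\ref{conj}, if $np\rho^2\le n^{-\eps}(p\wedge n^{1/4}p^{-1/2})$, then no polynomial-time estimator achieves non-trivial recovery.
\end{itemize}
\end{thm}

This is proved in Appendix~\ref{app:ER}. It gives a polynomial gap for $p=n^\gamma$ with $0<\gamma<1/2$.

\section{DISCUSSION}\label{sec:disc}

\paragraph{Comparison with multiple feature matching.}
The weights between the $m$ unknown nodes and the $n-m$ seeds form an instance of the multiple feature matching model of \cite{EGV}, with Gaussian prior and dimension $n-m$. Theorem~\ref{thm:main} applies to estimators that read only these weights. For $m=\lfloor n/2\rfloor$ and $p\le n^{1/3}$, it confirms the exponent of the low-degree threshold in \cite{EGV}.

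\paragraph{Limitation: the range of correlations.}
Without seeds, the low-degree bound of \cite{EG} predicts hardness up to $\rho=1/\mathrm{polylog}(n)$. We do not prove this. By Proposition~\ref{prop:seeds}, no argument that tolerates $n/2$ seeds can go beyond the order $\sqrt{\log(n)/n}$. We also obtain no gap for $p=O(\log n)$ or for $p\ge n$. Informally, the term $\sqrt{n/p}$ comes from our construction. A switch raises the variance of the $np$ weights at a hidden node by about $p\rho^2$, and this becomes visible when $np\rho^2\gg\sqrt{n/p}$.

\paragraph{Open questions.}
Our argument is specific to recovery. Is detecting the correlation also hard under Conjecture~\ref{conj}? We use the partite structure to make the second alignment an exact tuple of permutations. Does the ordinary planted clique conjecture suffice?

\begin{thebibliography}{99}\small
\bibitem{AH} T. Ameen and B. Hajek. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450, 2026.
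\bibitem{BR} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020. arXiv:2005.08099.
\bibitem{BBH} M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem{CD} O. Collier and A. Dalalyan. Minimax rates in permutation estimation for feature matching. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{DDL} J. Ding, H. Du and Z. Li. Low-degree hardness of detection for correlated Erd\H{o}s--R\'enyi graphs. \emph{Ann. Statist.}, 2025.
\bibitem{DL} J. Ding and Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv preprint, 2022.
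\bibitem{EG} B. Even and L. Ganassali. Statistical-computational gap in multiple Gaussian graph alignment. \emph{AISTATS}, 2026.
\bibitem{EGV} B. Even, C. Giraud and N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946, 2025.
\bibitem{FS} U. Feige and A. Shamir. Witness indistinguishable and witness hiding protocols. \emph{STOC}, 1990.
\bibitem{Gan} L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. \emph{MSML}, 2022.
\bibitem{KVWX} P. Kothari, S. Vempala, A. Wein and J. Xu. Is planted coloring easier than planted clique? \emph{COLT}, 2023. arXiv:2303.00252.
\bibitem{Li} Z. Li. Computational lower bounds for correlated random graphs via algorithmic contiguity. arXiv:2502.09832, 2025.
\bibitem{MW} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 2015.
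\bibitem{Mik} D. Mikulincer. A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. \emph{Int. Math. Res. Not.}, 2022.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{VM} L. Vassaux and L. Massouli\'e. The feasibility of multi-graph alignment: a Bayesian approach. arXiv preprint, 2025.
\bibitem{WXY} Y. Wu, J. Xu and S. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Q_\varnothing$ be the law of $G=(G_1,\dots,G_p)$ when every $\pi_j^\star$ is the identity. A \emph{matcher} is a polynomial-time algorithm $\cM$, with values in $[n]$, that has the following property. For every input $G$ and all $\varphi_1,\dots,\varphi_p\in\cS_m$ with $\varphi_1(1)=1$,
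\begin{equation}\label{eq:equiv}
\varphi_2\big(\cM(G_1^{\varphi_1},\dots,G_p^{\varphi_p})\big)\ \text{ has the same law as }\ \cM(G).
\end{equation}
Its output is a guess for the node of $G_2$ that corresponds to node $1$ of $G_1$.

\begin{lemma}\label{lem:matcher}
For every polynomial-time estimator $\widehat\pi$, there is a matcher with
\[
\Q_\varnothing(\cM=1)\ge\big(1-\E[\err(\widehat\pi,\pi^\star)]\big)^2-1/p .
\]
\end{lemma}

All lemmas are proved in Section~\ref{app:further}. By Lemma~\ref{lem:matcher}, Theorem~\ref{thm:main} follows from the next statement.

\begin{thm}\label{thm:matcher}
Under the assumptions of Theorem~\ref{thm:main}, every matcher satisfies $\Q_\varnothing(\cM=1)\to0$.
\end{thm}

\subsection{Switches and their properties}

Under $\Q_\varnothing$, the vectors $(G_j(u,v))_{j\le p}$, $u<v$, are independent equicorrelated Gaussian vectors. Regressing each coordinate on the earlier ones shows that $\Q_\varnothing$ is generated by $G_1=Z_1$ and, for $j\ge2$,
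\[
G_j=\beta_j\sum_{i<j}G_i+\sigma_jZ_j,\qquad \beta_j=\frac{\rho}{1+(j-2)\rho}\le\rho,\qquad \sigma_j^2=1-(j-1)\rho\beta_j\ge1-\rho .
\]

Let $w\ge2$. A \emph{switch} is a pair $(x,s)$, where $x:\Z_w\to[m]$ is injective with $x_0=1$, and $s\in\Z_w^p$. Let $z$ be the indicator vector of the image of $x$. For $h\in\Z_w$, put
\[
P_h=\sum_{a\in\Z_w}e_{x_a}e_{x_{a+h}}^\top,\qquad J=\frac1wzz^\top .
\]
Write $\sym(A)$ for $A+A^\top$ with its diagonal set to zero, and define
\[
\Delta^x_h(X)=\sym\Big((P_h-J)X+\big(J-\tfrac12P_0\big)XP_0\Big).
\]
Given switches $(x^\ell,s^\ell)$, $\ell\in I$, let $\Q_I$ be the law generated by $G_1=Z_1$ and
\begin{equation}\label{eq:QI}
G_j=\beta_j\sum_{i<j}\Big(G_i+\sum_{\ell\in I}\Delta^{x^\ell}_{s^\ell_i-s^\ell_j}(G_i)\Big)+\sigma_jZ_j .
\end{equation}
When the switches are random, $\Q_I$ denotes their joint law with $G$.

\begin{lemma}[Symmetry]\label{lem:sym}
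Let $\Q$ be the law \eqref{eq:QI} with a single fixed switch $(x,s)$. Every matcher satisfies $\Q(\cM=x_{s_2-s_1})=\Q(\cM=1)$.
\end{lemma}

\begin{prop}[Invisible switches]\label{prop:inv}
Under the assumptions of Theorem~\ref{thm:main}, fix $L\ge1$. For large $n$, there are independent random switches $(x^\ell,s^\ell)$, $\ell\in[L]$, with the following properties.
\begin{itemize}
\item[(i)] The images of the $x^\ell$ meet pairwise only at node $1$, and $\P(s_1^\ell=s_2^\ell)\to0$.
\item[(ii)] For $I\subset[L]$ and $\ell\notin I$, the laws $\Q_I$ and $\Q_{I\cup\{\ell\}}$ are indistinguishable by tests that see $G$ and the switches indexed by $I$.
\end{itemize}
\end{prop}

\subsection{Conclusion}

Fix $L$. Let $A_\ell$ be the event that $s^\ell_1\ne s^\ell_2$ and $\cM=x^\ell_{s^\ell_2-s^\ell_1}$. By (i), these events are disjoint. For each $\ell$,
\[
\Q_\varnothing(\cM=1)=\Q_{\{\ell\}}(\cM=1)+o(1)=\Q_{\{\ell\}}(A_\ell)+o(1)=\Q_{[L]}(A_\ell)+o(1).
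\]
The first equality is (ii). The second follows from Lemma~\ref{lem:sym} and (i). For the third, we add the other $L-1$ switches one at a time. Property (ii) applies each time, because $A_\ell$ can be tested from $G$ and the switch $\ell$. Summing over $\ell$ gives $\Q_\varnothing(\cM=1)\le1/L+o(1)$. Since $L$ is arbitrary, Theorem~\ref{thm:matcher} follows. \qed

\subsection{Proof of Proposition~\ref{prop:inv}}

A \emph{$(k,b)$-transversal} is a vector in $\{0,1\}^{[k]\times[b]}$ with exactly one $1$ in each cell $\{i\}\times[b]$. The conjecture enters only through the next lemma. It rests on a central limit theorem for moment tensors, a familiar tool (see e.g.\ \cite{Mik}), and we claim no novelty for it.

\begin{lemma}\label{lem:source}
Assume Conjecture~\ref{conj} and fix $\eta\in(0,1)$. Let $2\le w\le n$, $1\le\kappa\le n$ and $0<\mu=o(1)$. For large $n$, there are integers $B\le wn^\eta$ and $B'\le\kappa n^\eta$, with $B'=1$ if $\kappa=1$, and an efficiently samplable pair $(z,y)$ such that:
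\begin{itemize}
\item $z$ consists of a coordinate equal to $1$ followed by a $(w-1,B)$-transversal;
\item $y$ is a $(\kappa,B')$-transversal;
\item $\mu\Psi+\xi$ and $\xi$ are indistinguishable, where $\Psi=(z^{\otimes2}\otimes y^{\otimes2},\,z^{\otimes3})$ and $\xi$ is an independent standard Gaussian vector.
\end{itemize}
\end{lemma}

We also use an elementary fact. If $Y\sim\cN(v,\Sigma)$ and $F\Sigma F^\top\preceq\sigma^2\mathrm{Id}$, then adding independent noise gives
\begin{equation}\label{eq:topup}
FY+\cN(0,\sigma^2\mathrm{Id}-F\Sigma F^\top)\sim\cN(Fv,\sigma^2\mathrm{Id}).
\end{equation}
This operation does not require knowledge of $v$.

\paragraph{Step 1: the random switch.}
Take $(z,y)$ from Lemma~\ref{lem:source}, with the parameters of Step~2. Identify the coordinates of $z$ with a set $V\subset[m]$, split into cells $V_0=\{1\},V_1,\dots,V_{w-1}$. Then $|V|\le w^2n^\eta$. Let $a(u)$ be the index of the cell of $u$, and let $x_a$ be the node of $V_a$ at which $z$ equals $1$.

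Split $[p]$ into $\kappa$ blocks of size at most $\lceil p/\kappa\rceil$, and let $d(j)$ be the block of $j$. Let $\alpha_d\in[B']$ be the position of the $1$ in cell $d$ of $y$. Given \emph{tables} $c_j:[B']\to\Z_w$, independent of $(z,y)$, we set
\[
s_j=c_j(\alpha_{d(j)}).
\]
The $L$ switches are independent copies of $(x,s)$, placed on sets $V^1,\dots,V^L$ that meet pairwise only at node $1$. There is room for them if $|V|=o(m)$.

For $h\in\Z_w$, define a matrix $F_h$, with rows indexed by the pairs $i<j$, by
\[
F_h\big((i,j),((d,\alpha),(d',\alpha'))\big)=\1\{d=d(i),\,d'=d(j)\}\Big(\1\{c_i(\alpha)-c_j(\alpha')=h\}-\frac1w\Big).
\]
For $u,v\in V$, we have $P_h(u,v)=z_uz_v\1\{a(v)-a(u)=h\}$. Therefore
\begin{equation}\label{eq:linear}
(P_{s_i-s_j}-J)(u,v)=\big[F_{a(v)-a(u)}\,(z_uz_v\,y^{\otimes2})\big]_{(i,j)} .
\end{equation}

\begin{lemma}\label{lem:code}
Let $p,w\le n$ and $\kappa=\lceil\sqrt p\,\rceil$, and let all values $c_j(\alpha)$ be independent and uniform. With probability tending to one,
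\[
\max_h\|F_h\|\le\big(\kappa n^\eta/\sqrt w+1\big)\log^3n .
\]
\end{lemma}

\paragraph{Step 2: choice of the parameters.}
We choose the parameters, the tables and a number $\Gamma$ so that $|V|=o(m)$, $\P(s_1=s_2)\to0$, $\P(\max_h\|F_h\|>\Gamma)\to0$, and
\begin{equation}\label{eq:budget}
\frac{\rho^2}{\mu^2}\Big(\Gamma^2\big(n+p|V|\big)+p^2n^\eta\log n\Big)\longrightarrow0 .
\end{equation}
The first two conditions give (i). Note that \eqref{eq:budget} implies $p\rho\to0$.

\emph{Case (a).} Take uniform tables and
\[
\eta=\frac\eps{12},\quad \mu=n^{-\eta},\quad \kappa=\lceil\sqrt p\,\rceil,\quad w_0=p\wedge\sqrt{n/p}\wedge\big(n^{-2\eta}\sqrt m\big)\ge1,\quad w=\lceil w_0\log n\rceil .
\]
Then $\P(s_1=s_2)=1/w\to0$. For large $n$ we have $|V|\le w_0^2n^{2\eta}$, so $|V|\le mn^{-2\eta}$ and $p|V|\le n^{1+2\eta}$. Since $p/w_0\ge1$, Lemma~\ref{lem:code} lets us take $\Gamma^2=n^{3\eta}p/w_0$. The first term of \eqref{eq:budget} is then at most
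\[
2n^{7\eta}\,np\rho^2/w_0\le2n^{9\eta-\eps}.
\]
Condition (a) also gives $p^2\rho^2\le n^{-\eps}\sqrt{p/n}\le n^{-\eps}$. Hence the second term is at most $n^{3\eta-\eps}\log n$.

\emph{Case (b).} Take $\eta=1/40$, $\kappa=1$, $w=8p^3$ and $\mu=(n\rho^2)^{1/4}\vee(1/\log n)$. Use the deterministic tables $s_j=c_j(1)=j+2pj^2$. For $i<j$, the integer $s_j-s_i=(j-i)(1+2p(i+j))$ lies in $(0,w)$. Its residue modulo $2p$ determines $j-i$, and its value then determines $i+j$. These differences are therefore nonzero and distinct in $\Z_w$. It follows that $\|F_h\|^2\le1+p^2/w^2$, and we take $\Gamma^2=2$. Finally, $|V|\le64n^{3/4+1/40}=o(m)$ and $p|V|=o(n)$. The left side of \eqref{eq:budget} is thus $O(n\rho^2/\mu^2)=o(1)$.

\paragraph{Step 3: simulation.}
Let $W_j=\sum_{i<j}G_i$. Let $\mathbf G^\ell$ be the $p|V|\times n$ matrix with rows $G_i(v,\cdot)$, for $i\in[p]$ and $v\in V^\ell$. For a large constant $C_0$, define
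\[
\cE=\Big\{\max_{\ell\le L}\|\mathbf G^\ell\|^2\le C_0(n+p|V|),\quad \max_{j\le p}\|W_j\|_\infty^2\le C_0\,p\log n\Big\}.
\]
Fix $I$ and $\ell\notin I$, and drop the superscript $\ell$. We are given $Y=\theta\mu\Psi+\xi$, with $\theta\in\{0,1\}$ unknown. We draw the switches indexed by $I$ ourselves, together with the tables of the switch $\ell$. We stop if $\max_h\|F_h\|>\Gamma$.

For each $(u,v)\in V^2$, apply \eqref{eq:topup} with $F=F_{a(v)-a(u)}$ to the slice $(u,v,\cdot,\cdot)$ of the first part of $Y/\mu$. Apply it also with $F=(1,\dots,1)^\top\in\mathbb R^p$ to each entry of the second part. By \eqref{eq:linear}, this produces arrays indexed by $V^2$ and $V^3$:
\[
\widehat P^{ij}=\theta(P_{s_i-s_j}-J)+\frac\Gamma\mu\,\xi^{ij}\quad(i<j),\qquad \widehat U^j=\theta z^{\otimes3}+\frac{\sqrt p}\mu\,\xi^j\quad(j\in[p]).
\]
Conditionally on $(z,y)$ and the tables, all entries of the $\xi^{ij}$ and $\xi^j$ are independent standard Gaussians.

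Draw $G_1$ as a Gaussian graph. Suppose that $G_1,\dots,G_{j-1}$ have been built. If they already violate an inequality of $\cE$, we stop. Otherwise, padding matrices with zeros, we compute
\begin{align*}
K_j(u,v)&=\sum_{u'\in V}\Big(\frac1w-\frac12\1\{u'=u\}\Big)W_j(u',v)\,\widehat U^j(u,u',v),\qquad u,v\in V,\\
D_j&=\beta_j\,\sym\Big(\sum_{i<j}\widehat P^{ij}G_i+K_j\Big).
\end{align*}
The arrays $(\xi^{ij})_{i<j}$ and $\xi^j$ have not been used before. Conditionally on the switches and on $G_1,\dots,G_{j-1}$, the upper triangle of $D_j$ is therefore Gaussian, and
\[
\E[D_j]=\theta\beta_j\sum_{i<j}\Delta^x_{s_i-s_j}(G_i).
\]
Its covariance $\Sigma_j$ can be computed from $G_1,\dots,G_{j-1}$. We bound it with three observations.
\begin{itemize}
\item The rows of $\sum_{i<j}\xi^{ij}G_i$ are independent. Each is a standard Gaussian vector multiplied by the part of $\mathbf G$ built so far.
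\item The entries of $K_j$ are independent, with variance at most $(|V|/w^2+1/4)\|W_j\|_\infty^2\,p/\mu^2$.
\item The map from a matrix $A$, with the Frobenius norm, to the upper triangle of $\sym(A)$ has norm at most $\sqrt2$.
\end{itemize}
Together with $|V|/w^2\le n^\eta$ and \eqref{eq:budget}, they give, for large $n$,
\[
\|\Sigma_j\|\le\frac{2C_0\rho^2}{\mu^2}\Big(\Gamma^2(n+p|V|)+2p^2n^\eta\log n\Big)\le\frac12\le\sigma_j^2 .
\]
We may thus add independent noise to $D_j$ to make its covariance exactly $\sigma_j^2\mathrm{Id}$. We obtain $G_j$ by also adding $\beta_jW_j$ and the terms of \eqref{eq:QI} for the switches in $I$, which we know.

The conditional law of $G_j$ is then exactly the one prescribed by $\Q_I$ if $\theta=0$, and by $\Q_{I\cup\{\ell\}}$ if $\theta=1$. At the end we check $\cE$ in full. Except for the bad tables, which have probability $o(1)$, the procedure samples the corresponding law and stops precisely on $\cE^c$.

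Let $\mathcal A$ be a test as in (ii). Accept $Y$ if the procedure does not stop and $\mathcal A$ accepts its output. This takes polynomial time, so Lemma~\ref{lem:source} gives
\begin{equation}\label{eq:restricted}
\Q_I(\cE,\ \mathcal A=1)-\Q_{I\cup\{\ell\}}(\cE,\ \mathcal A=1)\longrightarrow0 .
\end{equation}

\paragraph{Step 4: the event $\cE$.}
Under $\Q_\varnothing$, each entry of $W_j$ is Gaussian with variance at most $p(1+p\rho)\le2p$. A union bound gives the second inequality of $\cE$.

For the first inequality, use \eqref{eq:model}. Recall that an $N_1\times N_2$ matrix with independent entries, each standard Gaussian or zero, has norm $O(\sqrt{N_1+N_2})$ with probability at least $1-e^{-N_1-N_2}$. The noise part of $\mathbf G^\ell$ is a sum of two such matrices, formed by the entries $Z_i(v,v')$ with $v<v'$ and with $v>v'$. The signal part has norm at most $\sqrt{p\rho}\,\|H\|$, which is $O(\sqrt n)$ with high probability. Hence $\Q_\varnothing(\cE)\to1$.

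Now apply \eqref{eq:restricted} to the test that always accepts. By induction on $|I|$, we get $\Q_I(\cE)\to1$ for every $I\subset[L]$. We may therefore remove $\cE$ from \eqref{eq:restricted}, which proves (ii). \qed

\subsection{Further proofs}\label{app:further}

\subsubsection{Proof of Lemma~\ref{lem:matcher}}

Draw $\tau_1,\dots,\tau_p$ independently and uniformly in $\cS_m$. Run $\widehat\pi$ on the graphs $G_j^{\tau_j}$, listed in uniformly random order, and let $\widehat\pi_{(j)}$ be the permutation returned for $G_j^{\tau_j}$. Set
\[
\lambda_j=\widehat\pi_{(j)}\circ\tau_j^{-1},\qquad \cM(G)=\lambda_2^{-1}(\lambda_1(1)).
\]
Replacing each $G_j$ by $G_j^{\varphi_j}$ replaces $(\lambda_j)_j$, in law, by $(\lambda_j\circ\varphi_j)_j$. This gives \eqref{eq:equiv}.

Under $\Q_\varnothing$, the input of $\widehat\pi$ follows \eqref{eq:model}, with hidden permutations $\tau_j$. Let $\psi$ attain the minimum in $\err$, and let $f_u$ be the fraction of indices $j$ with $\psi(\lambda_j(u))=u$. The average of $f_u$ over $u\in[m]$ is $1-\err$. The fraction of ordered pairs $j\ne j'$ with $\lambda_j(u)=\lambda_{j'}(u)$ is at least
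\[
\frac{f_u(pf_u-1)}{p-1}\ge f_u^2-\frac1p .
\]
The probability that $\lambda_j(u)=\lambda_{j'}(u)$ does not depend on $(u,j,j')$, by symmetry, and it equals $\Q_\varnothing(\cM=1)$. Averaging and Jensen's inequality conclude the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:sym}}

Let $O=\mathrm{Id}-P_0$, and let $R_h=O+P_h$, which is a permutation matrix. We have
\[
P_hP_{h'}=P_{h+h'},\qquad P_h^\top=P_{-h},\qquad JP_h=P_hJ=J,\qquad OP_h=P_hO=0 .
\]
Let $X$ be symmetric with zero diagonal, and set $\cT_h(X)=X+\Delta_h^x(X)$. Writing $X=\sym(X/2)$ and expanding with $\mathrm{Id}=O+P_0$ gives
\[
\cT_h(X)=\sym\Big(\tfrac12OXO+(P_0+P_h-J)XO+P_hXP_0\Big).
\]
The map $\cT_h$ commutes with conjugation by every $R_g$. Moreover,
\[
OR_h=O,\qquad(P_0+P_{-h}-J)R_h=P_h+P_0-J,\qquad P_{-h}R_hXR_h^\top P_0=(P_hXP_0)^\top .
\]
It follows that
\begin{equation}\label{eq:swap}
\cT_{-h}(R_hXR_h^\top)=\cT_h(X).
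\end{equation}

Under $\Q$, we have $G_j=\beta_j\sum_{i<j}\cT_{s_i-s_j}(G_i)+\sigma_jZ_j$. Let $G_j'=R_{s_j-s_1}G_jR_{s_j-s_1}^\top$. By \eqref{eq:swap} with $h=s_i-s_j$,
\[
G_j'=\beta_j\sum_{i<j}\cT_{s_j-s_i}(G_i')+\sigma_jZ_j',
\]
where the $Z'_j$ are again independent Gaussian graphs. Now relabel all the $G_j'$ by the involution $x_a\mapsto x_{-a}$. This exchanges $P_h$ and $P_{-h}$, so it restores the original recursion.

We have shown that $(G_j^{\varphi_j})_j$ also has law $\Q$, where $\varphi_j(x_a)=x_{s_j-s_1-a}$ and $\varphi_j$ fixes all other nodes. Since $\varphi_1(1)=1$ and $\varphi_2(1)=x_{s_2-s_1}$, the lemma follows from \eqref{eq:equiv}. \qed

\subsubsection{Proof of Lemma~\ref{lem:source}}

Let $k=\lceil n^{\eta/4}\rceil$ and $b=\lceil k^{1+\eta/4}\rceil$, and let $\zeta$ be a uniform $(k,b)$-transversal. Then $\zeta^{\otimes r}$ is a $(k^r,b^r)$-transversal for every $r\ge0$. Let $r$ and $r'$ be the least nonnegative integers with $k^r\ge w$ and $k^{r'}\ge\kappa$. Both are at most $\lceil4/\eta\rceil$. Form $z$ from a coordinate $1$ and $w-1$ cells of $\zeta^{\otimes r}$, and form $y$ from $\kappa$ cells of $\zeta^{\otimes r'}$. For large $n$,
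\[
B=b^r\le2^r(wk)^{1+\eta/4}\le wn^\eta,
\]
and likewise $B'=b^{r'}\le\kappa n^\eta$.

The vector $\Psi$ has $M=n^{O(1)}$ entries. Entry $q$ is a monomial $\prod_{v\in S_q}\zeta_v$, for a set $S_q$ of bounded size. Each set occurs for at most $C_1=C_1(\eta)$ entries, because an entry is specified by a bounded list of indices. Let $\Psi^\circ$ be $\Psi$ with the entries for which $S_q=\varnothing$ set to zero.

For $X\in\{\pm1\}^{[k]\times[b]}$, let $\chi(X)_q=\prod_{v\in S_q}X_v$ if $S_q\neq\varnothing$, and $\chi(X)_q=0$ otherwise. If $X$ is uniform, then $\chi(X)$ is centered, with a known covariance $\Sigma\preceq C_1\mathrm{Id}$. If $X$ is forced to equal $1$ on the support of $\zeta$, then $\chi(X)$ has mean $\Psi^\circ$.

Take $T=(nM)^4$ and $t=\lceil\mu\sqrt{2C_1T}\,\rceil$. Conjecture~\ref{conj} applies to these parameters. Given a bipartite graph whose right vertices have $\pm1$ adjacency vectors $X_1,\dots,X_T$, output
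\[
Y=\frac1{\sqrt{2C_1T}}\sum_{i=1}^T\chi(X_i)+\xi',\qquad\xi'\sim\cN\Big(0,\mathrm{Id}-\frac{\Sigma}{2C_1}\Big).
\]
The covariance of $\xi'$ is at least $\mathrm{Id}/2$. Hence, for every Borel set $A$, the function $v\mapsto\P(v+\xi'\in A)$ has its first three derivatives along unit vectors bounded by a numerical constant.

\emph{Null law.} Replace the summands one at a time by Gaussian vectors with the same mean and covariance. By a third-order Taylor expansion, each replacement changes $\P(Y\in A)$ by $O((M/T)^{3/2})$. Thus $Y$ is within $O(M^{3/2}/\sqrt T)=o(1)$ of $\cN(0,\mathrm{Id})$ in total variation.

\emph{Planted law.} Let $\zeta$ be the indicator of the planted left vertices. Redraw the $t$ planted vectors $X_i$ uniformly, and call the resulting output $Y_0$. It has the null law and is independent of $\zeta$. We can write
\[
Y=Y_0+\frac t{\sqrt{2C_1T}}\Psi^\circ+\varrho .
\]
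Given $\zeta$, the remainder $\varrho$ is a sum of $t$ independent centered vectors, so $\E\|\varrho\|^2\lesssim tM/T=o(1)$. Conditioning on everything except $\xi'$ shows that deleting $\varrho$ costs $O(\E\|\varrho\|)$ in total variation. Also,
\[
\Big\|\frac t{\sqrt{2C_1T}}\Psi^\circ-\mu\Psi\Big\|\le\sqrt{M/T}+\mu\sqrt{C_1}=o(1).
\]
So $Y$ is within $o(1)$ of $\mu\Psi+\xi$ in total variation. A test distinguishing $\mu\Psi+\xi$ from $\xi$ would therefore contradict Conjecture~\ref{conj}. \qed

\subsubsection{Proof of Lemma~\ref{lem:code}}

We use the following consequence of the matrix Bernstein inequality \cite[Theorem~1.6]{Tro}. Let $X_i$ be independent centered matrices of dimensions $n^{O(1)}$. Suppose that $\|X_i\|\le R$, $\|\sum\E X_iX_i^\top\|\le\nu$ and $\|\sum\E X_i^\top X_i\|\le\nu$. Then, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:bern}
\Big\|\sum X_i\Big\|\lesssim(\sqrt\nu+R)\log n .
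\end{equation}

Let $\Lambda=\kappa n^\eta$, which bounds both $B'$ and the block sizes. Fix disjoint sets $A,A'\subset[p]$, each contained in a block. For $a\in\Z_w$, define
\[
N_a(j,\alpha')=\1\{c_j(\alpha')=a\}-\frac1w,\qquad j\in A',\ \alpha'\in[B'] .
\]
Applying \eqref{eq:bern} with $\nu=\Lambda/w$ and $R=1$ gives $\max_a\|N_a\|\lesssim(\sqrt{\Lambda/w}+1)\log n$.

The concatenation $[N_0\ \cdots\ N_{w-1}]$ is a sum of independent centered matrices, one for each $(j,\alpha')$, with $R=1$ and $\nu=\Lambda$. The same holds for $[N_0^\top\ \cdots\ N_{w-1}^\top]$. Hence
\[
\Big\|\sum_aN_aN_a^\top\Big\|\vee\Big\|\sum_aN_a^\top N_a\Big\|\lesssim\Lambda\log^2n .
\]
Condition on tables $(c_j)_{j\in A'}$ for which these bounds hold, and consider
\[
F_h^{A,A'}=\sum_{i\in A}\sum_{\alpha\in[B']}e_ie_\alpha^\top\otimes N_{c_i(\alpha)-h}.
\]
Its entries are $\1\{c_i(\alpha)-c_j(\alpha')=h\}-1/w$. The summands are independent, and they are centered because $\sum_aN_a=0$. They satisfy the assumptions of \eqref{eq:bern} with $R=\max_a\|N_a\|$ and $\nu\lesssim\Lambda^2\log^2(n)/w$. Therefore
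\begin{equation}\label{eq:rect}
\|F_h^{A,A'}\|\lesssim(\Lambda/\sqrt w+1)\log^2n .
\end{equation}

For every pair $i<j$, there is a binary digit that equals $0$ in $i$ and $1$ in $j$. Fix a digit position, and keep the rows of $F_h$ with this property. The resulting matrix is block diagonal according to $(d(i),d(j))$. Each diagonal block is a submatrix of some $F_h^{A,A'}$ with $A\cap A'=\varnothing$. A union bound makes \eqref{eq:rect} hold for all $h$, all digit positions and all pairs of blocks. Summing the squared norms over the $O(\log n)$ digit positions gives
\[
\max_h\|F_h\|\lesssim(\Lambda/\sqrt w+1)\log^{5/2}n,
\]
which proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:seeds}}\label{app:seeds}

For $j\ge2$, match node $u\le m$ of $G_j$ to the node $u'\le m$ of $G_1$ that maximizes
\[
\sum_{v>m}G_j(u,v)G_1(u',v).
\]
This score is a sum of $n-m\ge n/2$ independent variables with bounded sub-exponential norm. Their mean is $\rho$ if $\pi_j^\star(u)=\pi_1^\star(u')$, and $0$ otherwise. By Bernstein's inequality, a score deviates from its mean by $\rho(n-m)/2$ or more with probability at most $2e^{-cn\rho^2}$. There are at most $n^3$ scores, so a union bound concludes the proof when $C'$ is large. \qed

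\section{Proof of Theorem~\ref{thm:ER}}\label{app:ER}

\paragraph{Proof of (i).}
Let $N=\binom n2$, and view the data as a vector $G\in\{\pm1\}^{pN}$. Permutations act on edges in the natural way. Let $\widehat\pi$ maximize
\[
\sum_{j\ne j'}\sum_{e}G_j(\pi_j^{-1}e)\,G_{j'}(\pi_{j'}^{-1}e)=:G^\top A_\pi G .
\]
The matrix $A_\pi$ has zero diagonal, operator norm at most $p$, and squared Frobenius norm at most $p^2N$.

We may assume $\pi^\star_j=\mathrm{id}$ for all $j$. Write $G=\sqrt\rho\,\mathbf H+Z$, where $\mathbf H$ stacks $p$ copies of $H$. Given $H$, the entries of $Z$ are independent, centered and bounded. Also $\|A_\pi\mathbf H\|^2\le p^3N$. Fix $\delta\in(0,1)$. The Hanson--Wright and Hoeffding inequalities, together with $p\rho\le1$, give
\[
\P\big(|G^\top A_\pi G-\rho\,\mathbf H^\top A_\pi\mathbf H|>\delta p^2N\rho\big)\le4e^{-c\delta^2p^2N\rho^2}.
\]
Since $np\rho^2/\log n\to\infty$, this survives a union bound over the $(n!)^p$ tuples $\pi$.

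For $\sigma\in\cS_n$, the mean of $\sum_eH(e)H(\sigma e)$ is the number of edges fixed by $\sigma$. By bounded differences and a union bound, with high probability all these sums are within $o(N)$ of their means. Comparing $\widehat\pi$ with the identity, we find that $\widehat\pi_{j'}^{-1}\circ\widehat\pi_j$ fixes $(1-o(1))N$ edges, on average over $j\ne j'$.

A permutation with $f$ fixed nodes fixes at most $\binom f2+n/2$ edges. So there is an index $j'$ such that $\widehat\pi_{j'}^{-1}\circ\widehat\pi_j$ fixes $(1-o(1))n$ nodes, on average over $j$. Taking $\psi=\widehat\pi_{j'}^{-1}$ gives $\err=o(1)$ with high probability.

\paragraph{Proof of (ii).}
Let $K=p\wedge n^{1/4}p^{-1/2}\ge1$, $m=\lceil K^2n^\eps\rceil$ and $\rho'=\sin(\pi\rho/2)\le2\rho$. For large $n$, the Gaussian model with parameters $(m,\rho')$ satisfies condition (a) of Theorem~\ref{thm:main}, with $\eps/2$ in place of $\eps$.

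We first compare the two aligned models on a single edge. In the Gaussian model, given the parent weight $h$, the signs of the $p$ observed weights are independent with a common mean $g(h)$. The function $g$ is odd, $|g(h)|\le2\sqrt\rho\,|h|$ for large $n$, and $\E[g^2]=\frac2\pi\arcsin\rho'=\rho$. The law of the signs has Fourier--Walsh coefficients $\E[g^r]$ at level $r$. In the binary model, these coefficients are $\rho^{r/2}$ for even $r$ and $0$ for odd $r$.

The two sets of coefficients agree for $r\le3$. For $r\ge4$, their squared difference is at most $(4\rho)^rr!$. By the AM--GM inequality, the binary law has density at least $(1-\rho)^{p/2}\ge1/2$ with respect to the uniform law. The $\chi^2$-divergence of the law of the signs from the binary law is therefore at most
\[
2\sum_{r\ge4}\binom pr(4\rho)^rr!\lesssim(p\rho)^4 .
\]

Given $G\sim\Q_\varnothing$, take signs on the edges that meet $[m]$, and draw all other edges afresh from the aligned binary model. At most $mn$ edges meet $[m]$, and
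\[
mn(p\rho)^4\lesssim K^4p^2n^{-1-\eps}\le n^{-\eps}.
\]
The result is thus within $o(1)$ of the aligned binary model in total variation. This transformation commutes with relabelings of $[m]$.

The proof of Lemma~\ref{lem:matcher} uses only the symmetries of the aligned model, so it applies to the binary model. Given a polynomial-time estimator for that model, compose the matcher it yields with the transformation above. We obtain a matcher $\cM$ for the Gaussian model with
\[
\Q_\varnothing(\cM=1)\ge(1-\E[\err])^2-1/p-o(1).
\]
Theorem~\ref{thm:matcher} then forces $\E[\err]\to1$. \qed

\end{document}
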